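\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\V#1{{\mathbf #1}}
\def\B{\operatorname{B}}
\def\diag{\operatorname{diag}}
\def\trace{\operatorname{tr}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\title{Maximal minors of simple butterfly matrices and complete pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gaussian elimination with complete pivoting (GECP) is a greedy search for a large minor. We ask when it finds the largest one in a simple scalar butterfly matrix, that is, a Kronecker product of $n$ plane rotations, of order $N=2^n$. With the angles reduced to $[0,\pi/4]$ and sorted, such a matrix is known to be completely pivoted. We prove that its first $k$ pivots then give a largest $k\times k$ minor, for all angles, whenever $k$ or $N-k$ is $3$ or a power of $2$. No other order $k\le N/8$ has this property, but at every order the loss is at most a factor $2^{k/4}$. When all angles equal $\theta\in[0,\pi/4]$, our main inequality bounds every $k\times k$ minor by $(\cos\theta)^{k\log_2(N/k)}$. This is Hadamard's bound for sign matrices at $\theta=\pi/4$, and it becomes the edge-isoperimetric inequality for the hypercube as $\theta\to0$. The main step is to show that the norm of a Schur multiplier from the trace class to the Schatten $q$-class, $1\le q\le2$, is multiplicative under Kronecker products with a plane rotation.
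\end{abstract}

\section{Introduction}

Gaussian elimination with complete pivoting (GECP) takes as each pivot an entry of largest magnitude in the current Schur complement. A matrix is \textit{completely pivoted} if this requires no row or column exchanges. GECP is usually studied through its growth factor, the ratio of the largest pivot to the first, whose worst case was recently shown by Shah and Urschel to be quasi-polynomial \cite{SU26}. In this paper we study the products of the pivots.

For index sets $S,T$ of size $k$, the \textit{volume} of the submatrix $A[S,T]$ is $|\det A[S,T]|$. Let
\[
V_k(A)=\max_{|S|=|T|=k}|\det A[S,T]|,
\]
and let $D_k(A)$ be the volume of the leading $k\times k$ submatrix. If $A$ is completely pivoted, then $D_k(A)$ is the magnitude of the product of the first $k$ pivots. Each GECP step adds the row and column that make the next volume as large as possible, so GECP is the greedy algorithm for $V_k$.

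Submatrices of maximal volume give quasi-optimal cross approximations \cite{GT01}, and finding one is NP-hard \cite{CM09}. Cortinovis, Kressner, and Massei showed that the search can be restricted to principal submatrices when $A$ is positive semidefinite or diagonally dominant. They also showed that GECP can miss the maximum by an exponential factor even on diagonally dominant matrices \cite{CKM20}. Hadamard matrices show the difficulty in another way. Every nonsingular $k\times k$ sign matrix occurs inside a large Sylvester Hadamard matrix, so computing $V_k$ for this one family is Hadamard's maximal determinant problem, which is open (see \cite{BEHO21} for a survey).

Butterfly matrices were introduced by Parker as preconditioners for elimination \cite{Pa95}. The simple scalar ones are the Kronecker products of plane rotations, and they contain the scaled Sylvester matrices up to signs. Peca-Medlin and Trogdon determined their growth factors under partial and rook pivoting \cite{PT23}. Peca-Medlin then proved that they are completely pivoted once their angles are sorted, and viewed their growth as a continuous version of the Sylvester Hadamard growth problem \cite{PM24}.

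That result says each greedy choice is the best one given the earlier choices. We ask whether the choices are also best as a whole: \textit{at which steps has GECP found a largest minor of the butterfly matrix?} We have not found this question in the literature. The standard bounds do not decide it. Orthogonality and Hadamard's inequality give $V_k^{1/k}\le\min(1,\sqrt k\,\|B\|_{\max})$, and for a fixed common angle in $(0,\pi/4)$ and $k=\sqrt N$ this exceeds the greedy value by a power of $N$.

\subsection{Outline of results}

Our main result is Theorem~\ref{thm: main}, which bounds all minors of a simple scalar butterfly matrix. For sorted angles, it shows that GECP attains $V_k$ when $k$ or $N-k$ is $3$ or a power of $2$, and that it comes within a factor $2^{k/4}$ for every $k$. When $k$ is a power of $2$ and the angles are generic, it also identifies all maximal submatrices.

Section~\ref{sec: volumes} derives the theorem from an exact Kronecker product formula, Proposition~\ref{prop: mult}. A one-variable estimate needed there is proved in Appendix~\ref{sec: appendix}. Section~\ref{sec: had} gives the converse, Theorem~\ref{thm: converse}: on a butterfly Hadamard matrix, GECP misses $V_k$ at every other order $k\le N/8$. Corollaries~\ref{cor: haar} and~\ref{cor: fixed k} apply the two theorems to random butterfly matrices.

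\section{Maximal minors of butterfly matrices}\label{sec: volumes}

\subsection{Simple butterfly matrices}

Let $N=2^n$. The class $\B_s(N)$ of simple scalar butterfly matrices consists of the orthogonal matrices
\[
B(\boldsymbol\theta)=R_{\theta_n}\otimes\cdots\otimes R_{\theta_1},\qquad
R_\theta=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}.
\]
Independent uniform angles on $[0,2\pi)$ give the \textit{Haar-butterfly matrices}. We number rows and columns from $0$ and write $x=\sum_j x_j2^{j-1}$ in binary, so that $B_{xy}=\prod_j(R_{\theta_j})_{x_jy_j}$.

Call $B(\boldsymbol\theta)$ \textit{ordered} if
\[
\tfrac\pi4\ge\theta_1\ge\theta_2\ge\cdots\ge\theta_n\ge0.
\]
We then set $\theta_0=\pi/4$, $c_j=\cos\theta_j$, and $t_j=\tan\theta_j$. Signed permutations of the rows and columns can shift an angle by $\pi/2$, negate it, or reorder the Kronecker factors. Hence every matrix in $\B_s(N)$ has an \textit{ordered form}, with the same values of $V_k$.

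\begin{theorem}[{\cite[Theorem 2]{PM24}}]\label{thm: cp}
An ordered $B\in\B_s(N)$ is completely pivoted.
\end{theorem}

All our statements about GECP refer to this run, without exchanges, on the ordered form. We make no claim about other tie-breaking rules.

The pivots of $R_\theta$ are $\cos\theta$ and $\sec\theta$, and $LU$ factorizations respect Kronecker products. So the pivot of $B$ at index $x$ is $\prod_jc_j^{1-2x_j}$, and
\begin{equation}\label{eq: Dk}
D_k(B)=\prod_{j=1}^n c_j^{\,d_j(k)},\qquad d_j(k)=\sum_{x<k}(1-2x_j)=\operatorname{dist}(k,2^j\mathbb Z).
\end{equation}
By Jacobi's identity, complementary minors of an orthogonal matrix have equal magnitude. With \eqref{eq: Dk}, this gives
\begin{equation}\label{eq: sym}
V_{N-k}(B)=V_k(B),\qquad D_{N-k}(B)=D_k(B).
\end{equation}

\subsection{GECP volumes of butterfly matrices}

Write $\|C\|_{S_q}$ for the Schatten norm, the $\ell^q$ norm of the singular values of $C$.

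\begin{theorem}\label{thm: main}
Let $B\in\B_s(N)$ be ordered and let $1\le k<N$. Write $\log_2k=m+\alpha$ with $m$ an integer and $0\le\alpha<1$. Then every $k\times k$ submatrix $C$ of $B$ satisfies
\begin{equation}\label{eq: main}
|\det C|^{1/k}\le\frac1k\|C\|_{S_1}\le c_{m+1}^{1-\alpha}\prod_{j>m+1}c_j .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $k$ or $N-k$ is $3$ or a power of $2$, then $V_k(B)=D_k(B)$.
\item[(b)] If $k=2^m$ and $\theta_m>\theta_{m+1}$, then the $k\times k$ submatrices of maximal volume are exactly the $N/k$ diagonal blocks of $B$.
\item[(c)] For every $k$, we have $V_k(B)\le(\sec\theta_1)^{k/2}D_k(B)\le2^{k/4}D_k(B)$.
\end{enumerate}
\end{theorem}

Each diagonal block of order $2^m$ is $c_{m+1}\cdots c_n$ times an orthogonal matrix. So by \eqref{eq: main}, the block found by GECP also has the largest trace norm, and the largest least singular value, among all submatrices of its size.

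The reduced angles of a Haar-butterfly matrix are independent and uniform on $[0,\pi/4]$ before sorting. This gives the following.

\begin{corollary}\label{cor: haar}
Let $B$ be a Haar-butterfly matrix of order $N$ and let $k=2^m<N$. Almost surely $B$ has exactly $N/k$ submatrices of order $k$ and maximal volume, and
\[
V_k(B)^{-2/k}\sim\prod_{j=1}^{n-m}\bigl(1+Y_{(j)}^2\bigr).
\]
Here $Y_{(1)}\le\dots\le Y_{(n)}$ are the order statistics of $n$ independent copies of $|X|$ conditioned on $|X|\le1$, for $X$ standard Cauchy.
\end{corollary}

For $m=0$ this is the law found in \cite{PT23} for the partial pivoting growth factor.

\begin{remark}\label{rmk: harper}
If all angles equal $\theta\in[0,\pi/4]$, then \eqref{eq: main} gives
\begin{equation}\label{eq: equal}
|\det B[S,T]|\le(\cos\theta)^{k\log_2(N/k)}.
\end{equation}
At $\theta=\pi/4$, this is Hadamard's bound $k^{k/2}$ for the minors of $\sqrt N B$. For the other endpoint, write $B=\exp(\theta G)$, where $G$ is a skew-symmetric signed adjacency matrix of the hypercube. If $\partial S$ is the set of edges leaving $S$, then
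\[
\log\det B[S,S]=\tfrac12\theta^2\bigl(\trace (G^2[S,S])-\trace (G[S,S]^2)\bigr)+O(\theta^3)=-\tfrac12\theta^2|\partial S|+O(\theta^3).
\]
Letting $\theta\to0$ in \eqref{eq: equal} gives the classical edge-isoperimetric inequality $|\partial S|\ge k\log_2(N/k)$ \cite{Ha64,Ha76}.
\end{remark}

To prove Theorem~\ref{thm: main}, we replace index sets by weights and the determinant by a Schatten norm. For a real matrix $A$, not necessarily square, let
\[
\nu_q(A)=\max_{\|\V f\|_2=\|\V g\|_2=1}\|\diag(\V f)\,A\,\diag(\V g)\|_{S_q}.
\]
This is the norm of entrywise multiplication by $A$ as a map from $S_1$ to $S_q$.

\begin{proposition}\label{prop: mult}
Let $A$ be a nonzero real matrix, $0\le\theta\le\pi/4$, and $1\le q\le2$. Then
\begin{equation}\label{eq: mult}
\nu_q(R_\theta\otimes A)=\max\bigl(\cos\theta,\,2^{1/q-1}\bigr)\,\nu_q(A).
\end{equation}
Suppose further that $1<q<2$ and $\cos\theta>2^{1/q-1}$. If $\V f=(\V f_0,\V f_1)$ and $\V g=(\V g_0,\V g_1)$, split according to the blocks of $R_\theta\otimes A$, attain $\nu_q(R_\theta\otimes A)$, then $\V f_0$ and $\V g_0$ both vanish or $\V f_1$ and $\V g_1$ both vanish.
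\end{proposition}

We need two lemmas. The first is the Minkowski-type trace inequality of Carlen and Lieb.

\begin{lemma}[{\cite[Theorem 1.1]{CL08}}]\label{lemma: CL}
For $1\le p\le2$, the map $(A_0,A_1)\mapsto\trace\bigl[(A_0^p+A_1^p)^{1/p}\bigr]$ is jointly convex on pairs of positive semidefinite matrices.
\end{lemma}

The second bounds a separately convex function by its boundary values. Its proof moves the two arguments alternately, in small steps, along the diagonal of a square. We borrow this staircase from the protocols that minimize the information cost of the AND function, due to Ma and Ishwar \cite{MI13} and to Braverman, Garg, Pankratov, and Weinstein \cite{BGPW13}. Let $\V e_0=(1,0)$ and $\V e_1=(0,1)$.

\begin{lemma}\label{lemma: biconvex}
Let $1<p<2$ and $0\le\tau\le1$, and set
\[
\tau_*=2^{2-p}-1,\qquad \Lambda=\Bigl(\frac{1+\tau}{1+\tau_*}\Bigr)^{1/p}.
\]
Let $\Psi:[0,\infty)^2\times[0,\infty)^2\to\mathbb R$ be convex and positively homogeneous of degree one in each of its two arguments separately. Suppose that for $i=0,1$ and all $\V v=(v_0,v_1)$,
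\begin{equation}\label{eq: boundary}
\max\bigl(\Psi(\V e_i,\V v),\Psi(\V v,\V e_i)\bigr)\le(v_i^p+\tau v_{1-i}^p)^{1/p}.
\end{equation}
Then
\[
\Psi(\V u,\V v)\le\max(1,\Lambda)\,\|\V u\|_p\|\V v\|_p .
\]
If $\tau<\tau_*$ and $\V u,\V v$ are nonzero, then equality requires $\V u$ and $\V v$ to be multiples of the same $\V e_i$.
\end{lemma}

\begin{proof}
Suppose first that $(u_0-u_1)(v_0-v_1)\le0$. Let $a_i$ denote the right side of \eqref{eq: boundary}. Since $\tau\le1$, also $(u_0-u_1)(a_0-a_1)\le0$. Sublinearity in $\V u$, Chebyshev's sum inequality, and H\"older's inequality give
\[
\Psi(\V u,\V v)\le u_0a_0+u_1a_1\le\tfrac12(u_0+u_1)(a_0+a_1)\le2^{1-2/p}\|\V u\|_p\|\V a\|_p=\Lambda\|\V u\|_p\|\V v\|_p .
\]
This settles the case, including strictness, because $\Lambda<1$ when $\tau<\tau_*$.

The hypotheses are unchanged if we exchange the two arguments, or exchange the indices $0$ and $1$ in both. So in the remaining case we may scale and assume that $\V u=(1,x)$ and $\V v=(1,y)$ with $0\le x\le y\le1$. If $y=0$, the claim is \eqref{eq: boundary}, so let $y>0$. Put
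\[
\psi(z,z')=\Psi\bigl((1,z),(1,z')\bigr),\qquad h_\tau(z)=(1+\tau z^p)^{1/p}.
\]
Then $\psi$ is separately convex, $\psi(0,z)$ and $\psi(z,0)$ are at most $h_\tau(z)$, and $\psi(1,1)\le2h_\tau(1)$ by sublinearity.

For $0<z<z'\le1$, convexity in the first and then in the second argument gives
\begin{align*}
\psi(z,z)&\le\Bigl(1-\frac z{z'}\Bigr)h_\tau(z)+\frac z{z'}\,\psi(z',z),\\
\psi(z',z)&\le\Bigl(1-\frac z{z'}\Bigr)h_\tau(z')+\frac z{z'}\,\psi(z',z').
\end{align*}
Combining these and dividing by $z^2$, we obtain
\[
\frac{\psi(z,z)}{z^2}\le\frac{\psi(z',z')}{z'^2}+(z'-z)\Bigl(\frac{h_\tau(z)}{z^2z'}+\frac{h_\tau(z')}{zz'^2}\Bigr).
\]
Sum this over a partition of $[y,1]$ and let the mesh tend to zero. The result is
\[
\frac{\psi(y,y)}{y^2}\le\Phi_\tau(y):=2h_\tau(1)+2\int_y^1\frac{h_\tau(z)}{z^3}\,dz .
\]
One more use of convexity in the first argument yields
\begin{equation}\label{eq: W}
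\psi(x,y)\le W_\tau(x,y):=\Bigl(1-\frac xy\Bigr)h_\tau(y)+xy\,\Phi_\tau(y).
\end{equation}

Lemma~\ref{lemma: scalar} in Appendix~\ref{sec: appendix} shows that $W_{\tau_*}(x,y)\le h_1(x)h_1(y)=\|\V u\|_p\|\V v\|_p$. To pass to other $\tau$, note that $W_\tau(x,y)$ is the integral of $h_\tau$ against a nonzero positive measure on $[y,1]$ that does not depend on $\tau$. If $\tau<\tau_*$, then $h_\tau<h_{\tau_*}$ there, so $W_\tau<W_{\tau_*}$. If $\tau\ge\tau_*$, then $h_\tau/h_{\tau_*}$ is nondecreasing and equals $\Lambda$ at $1$, so $W_\tau\le\Lambda W_{\tau_*}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: mult}]
The weights $\V e_0$ and $(1,1)/\sqrt2$, used on both sides, show that $\nu_q(R_\theta)$ is at least $\cos\theta$ and at least $2^{1/q-1}$. Schatten norms multiply under Kronecker products, so product weights give the lower bound in \eqref{eq: mult}.

For the upper bound, we may assume $1<q<2$ by continuity and $\nu_q(A)=1$ by scaling. Put
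\[
p=2/q,\qquad \tau=\tan^2\theta,\qquad M=\sec\theta\,R_\theta .
\]
Given unit vectors $\V f,\V g$, write $\diag(\V f_i)=\|\V f_i\|_2F_i$ and $\diag(\V g_j)=\|\V g_j\|_2G_j$, where $F_i$ and $G_j$ are diagonal matrices of Frobenius norm $1$. For $\V u,\V v\in[0,\infty)^2$, define
\[
X(\V u,\V v)=\Bigl[\,u_i^{1/q}v_j^{1/q}M_{ij}\,F_iAG_j\,\Bigr]_{i,j=0,1},\qquad
\Psi(\V u,\V v)=\|X(\V u,\V v)\|_{S_q}^q .
\]
We check that $\Psi$ satisfies the hypotheses of Lemma~\ref{lemma: biconvex}.

For fixed $\V v$, we have $X^\top X=u_0^pP_0+u_1^pP_1$, where $P_0,P_1$ are positive semidefinite and do not depend on $\V u$. Hence
\[
\Psi(\V u,\V v)=\trace\bigl[(u_0^pP_0+u_1^pP_1)^{1/p}\bigr].
\]
This is homogeneous in $\V u$, and it is convex in $\V u$ by Lemma~\ref{lemma: CL} with $A_i=u_iP_i^{1/p}$.

Next, $X(\V e_i,\V v)$ vanishes outside block row $i$. That block row times its transpose equals $F_iA\widetilde G^2A^\top F_i$, where $\widetilde G$ is the diagonal matrix
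\[
\widetilde G=\bigl(v_i^pG_i^2+\tau v_{1-i}^pG_{1-i}^2\bigr)^{1/2}.
\]
So $X(\V e_i,\V v)$ has the same nonzero singular values as $F_iA\widetilde G$. Since $\nu_q(A)=1$,
\[
\Psi(\V e_i,\V v)\le\|\widetilde G\|_F^q=(v_i^p+\tau v_{1-i}^p)^{1/p}.
\]
The same arguments apply to $X^\top$, which gives the hypotheses with the two arguments exchanged.

Now take $u_i=\|\V f_i\|_2^q$ and $v_j=\|\V g_j\|_2^q$, so that $\|\V u\|_p=\|\V v\|_p=1$. Lemma~\ref{lemma: biconvex} gives
\[
\|\diag(\V f)(R_\theta\otimes A)\diag(\V g)\|_{S_q}=\cos\theta\;\Psi(\V u,\V v)^{1/q}\le\cos\theta\,\max(1,\Lambda^{1/q}).
\]
Since $pq=2$, we have $\Lambda^{1/q}=2^{1/q-1}\sec\theta$, which proves \eqref{eq: mult}. The condition $\cos\theta>2^{1/q-1}$ is the same as $\tau<\tau_*$, so the last claim follows from the equality case of Lemma~\ref{lemma: biconvex}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
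As $q$ ranges over $[1,2]$, the number $\lambda=2^{1/q-1}$ ranges over $[2^{-1/2},1]$. Iterating \eqref{eq: mult} gives $\nu_q(B)=\prod_{j=1}^n\max(c_j,\lambda)$. Let $C=B[S,T]$, and use the normalized indicator vectors of $S$ and $T$ as weights. The power mean inequality for the singular values of $C$ then gives
\begin{equation}\label{eq: chain}
|\det C|^{1/k}\le\frac1k\|C\|_{S_1}\le k^{-1/q}\|C\|_{S_q}\le k^{1-1/q}\nu_q(B)=\lambda^{-m-\alpha}\prod_{j=1}^n\max(c_j,\lambda).
\end{equation}
The choice $\lambda=c_{m+1}$ proves \eqref{eq: main}.

(a) For $k=2^m$, every diagonal block attains \eqref{eq: main}, including the leading one. The case $k=3$ is Proposition~\ref{prop: three} below. The complementary orders follow from \eqref{eq: sym}.

(b) Choose $c_m<\lambda<c_{m+1}$, so that $1<q<2$. The right side of \eqref{eq: chain} is again $c_{m+1}\cdots c_n$. If $C$ has maximal volume, equality holds throughout, so the normalized indicators attain $\nu_q(B)$. For each $j>m$, move $R_{\theta_j}$ to the front of the Kronecker product and apply the last part of Proposition~\ref{prop: mult}. It shows that the $j$th binary digit is constant on $S\cup T$. Since $|S|=|T|=2^m$, the submatrix $C$ is a diagonal block.

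(c) Write $d_j=d_j(k)$. For $j>m+1$ we have $d_j=k$, and
\[
d_{m+1}=2^{m+1}-k=k(2^{1-\alpha}-1)\le k(1-\alpha).
\]
Comparing \eqref{eq: Dk} with \eqref{eq: main} gives $V_k/D_k\le c_1^{-\Sigma_m}$, where $\Sigma_i=d_1+\dots+d_i$. It remains to show $\Sigma_m\le k/2$, and we may assume $m\ge1$. Since $d_0=0$ and $d_j+d_{j-1}\le2^{j-1}$, pairing terms gives $\Sigma_i\le\frac23\,2^i$ for all $i$. Therefore
\[
\Sigma_m\le\tfrac23\,2^m\qquad\text{and}\qquad \Sigma_m=d_m+\Sigma_{m-1}\le(k-2^m)+\tfrac13\,2^m .
\]
The average of these two bounds is $k/2$.
\end{proof}

Proposition~\ref{prop: mult} is known at its endpoints. The norm $\nu_2$ is the max-norm, and $\nu_1$ is the factorization norm $\gamma_2$, which is multiplicative under all Kronecker products \cite{LSS08}. These two cases give only the standard bounds quoted in the introduction, so the intermediate values of $q$ are essential. For those values, the closest result we know is due to King \cite{Ki04}. He proved that the maximal output $q$-norm is multiplicative when a positive semidefinite Schur multiplier is tensored with a completely positive map. In Proposition~\ref{prop: mult}, neither factor needs to be positive semidefinite.

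\begin{remark}\label{rmk: nonsimple}
The bound \eqref{eq: equal} does not follow from orthogonality and the magnitudes of the entries. In a nonsimple scalar butterfly matrix \cite{PM24}, the angle used for the $j$th digit may depend on the higher digits of the column index. Fix $0<\theta<\pi/4$ and use only the angles $\pm\theta$, which leaves all magnitudes unchanged. Let $k$ be a power of $2$ and $n=2k$. Consider the rows $2^{i-1}$ for $i\le k$ and the columns $2^{l-1}$ for $k<l\le n$. The sign of the angle at digit $i$ can be chosen separately for each of these columns. So this submatrix can be made $\cos^n\theta\tan^2\theta$ times a Hadamard matrix. It violates \eqref{eq: equal} once $\sqrt k\tan^2\theta>(\sec\theta)^{\log_2k}$, which holds for large $k$.
\end{remark}

\subsection{Minors of order three}

The bound \eqref{eq: main} is not sharp at $k=3$ in general, and we treat this order directly.

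\begin{proposition}\label{prop: three}
If $B\in\B_s(N)$ is ordered and $N\ge4$, then $V_3(B)=D_3(B)$.
\end{proposition}

\begin{proof}
Let $M=B/\|B\|_{\max}$. Then $|M_{xy}|=\prod_{j:x_j\ne y_j}t_j$ and $D_3(M)=(1+t_1^2)(1+t_2^2)$.

Any three column indices are distinguished by two binary digits $i\neq j$, on which they form three corners of a square. Put $a=t_i$ and $b=t_j$, labeled so that $a\le b$. Order the columns so that, on these two digits, the first differs from the third only at $i$ and the second differs from the third only at $j$. The other digits contribute factors of magnitude at most $1$. So on these columns, every row of $M$ is bounded entrywise in magnitude by one of
\[
\V r_1=(1,ab,a),\quad \V r_2=(ab,1,b),\quad \V r_3=(a,b,1),\quad \V r_4=(b,a,ab).
\]
It suffices to bound every real determinant with such rows by $(1+a^2)(1+b^2)$.

Choose $\mu\in[0,1]$ with $\mu+(1-\mu)a=b$. Then
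\[
\mu\V r_1+(1-\mu)\V r_3=\bigl(b,\;b(1+a-b),\;1+a-b\bigr)\ge\V r_4
\]
entrywise, because $b(1+a-b)-a=(b-a)(1-b)$. So a row bounded by $\V r_4$ is a convex combination of rows bounded by $\V r_1$ and $\V r_3$. By multilinearity, we may assume that the magnitudes in each row are exactly $\V r_1$, $\V r_2$, or $\V r_3$.

The six signed terms of a real $3\times3$ determinant have a nonpositive product, so they are neither all positive nor all negative. Hence $|\det|$ is at most the sum of their magnitudes minus twice the smallest magnitude. If the rows have three different types, the magnitudes are $1,a^2,b^2$ and three copies of $a^2b^2$, and the bound is exactly $(1+a^2)(1+b^2)$. If two rows have type $\V v$ and the third has type $\V w$, the magnitudes are $w_1v_2v_3$, $v_1w_2v_3$, and $v_1v_2w_3$, each twice. The resulting bounds are
\[
\begin{array}{c|ccc}
 & \V w=\V r_1 & \V w=\V r_2 & \V w=\V r_3\\ \hline
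\V v=\V r_1 & 4a^2b & 2a(1+b^2) & 4ab\\
\V v=\V r_2 & 2b(1+a^2) & 4ab^2 & 4ab\\
\V v=\V r_3 & 2b(1+a^2) & 2a(1+b^2) & 4ab
\end{array}
\]
and each is at most $(1+a^2)(1+b^2)$.
\end{proof}

\section{Minors of butterfly Hadamard matrices}\label{sec: had}

Let $H_N$ be the Sylvester Hadamard matrix, with entries $(-1)^{\sum_jx_jy_j}$. It agrees up to row signs with the butterfly Hadamard matrix $\sqrt N\,B(\pi/4,\dots,\pi/4)$. Let $|x|$ be the number of ones in the binary expansion of $x$. The pivot of $H_N$ at index $x$ is $(-2)^{|x|}$, so
\[
D_k(H_N)=2^{e(k)},\qquad e(k)=\sum_{x<k}|x|.
\]
These are the determinant values used by Clements and Lindstr\"om in their lower bound for the maximal determinant problem \cite{CLi65}. Larger sign determinants are known at many orders \cite{BEHO21}. To show that the list in Theorem~\ref{thm: main}(a) cannot be extended, we need one at every order outside the list, and it must fit inside a Sylvester matrix of comparable size.

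\begin{theorem}\label{thm: converse}
Let $1\le k\le N/8$. Then $V_k(B)=D_k(B)$ for every ordered $B\in\B_s(N)$ if and only if $k$ is $3$ or a power of $2$. For all other $k\le N/8$, we have $V_k(H_N)>D_k(H_N)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm: main}(a), only the last claim remains. We use two operations, each of which turns a submatrix $A$ of $H_K$ into a submatrix of $H_{2K}$, up to the order of its rows and columns.

First, adding $K$ to one row index and one column index negates the entry where they meet and changes nothing else. Second, if $A$ has order $l$, then $A\otimes H_2$ has volume $2^l(\det A)^2$. Since $e(2l)=2e(l)+l$, this doubling preserves the property of having volume larger than the leading minor.

Let $k$ be neither $3$ nor a power of $2$. Write $k-1=2^m+w$ with $0\le w<2^m$, and let $s=m-|w|$ be the number of zeros in the binary expansion of $k-1$. Then $s\ge1$, and $k\le N/8$ implies $N\ge2^{m+4}$. Smaller Sylvester matrices are leading blocks of larger ones, so it is enough to work in a Sylvester matrix of order at most $2^{m+4}$.

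\textit{Case $s\ge2$.} Let $A$ be the leading $k\times k$ block of $H_{2^{m+1}}$. Write $z\subseteq x$ if $z_j\le x_j$ for all $j$. The $LU$ factorization of $H_2$ gives
\[
A=Z\diag\bigl((-2)^{|z|}\bigr)Z^\top,\qquad Z_{xz}=1_{z\subseteq x},\qquad (Z^{-1})_{xz}=(-1)^{|x|-|z|}1_{z\subseteq x}.
\]
The indices $z<k$ with $w\subseteq z$ consist of $k-1$ and the $2^s$ such indices below $2^m$. Hence
\[
A_{ww}(A^{-1})_{ww}=(-1)^{|w|}\sum_{z<k,\;w\subseteq z}(-2)^{-|z|}=2^{-|w|}\bigl(2^{-s}-\tfrac12\bigr)<0.
\]
Negating $A_{ww}$ multiplies the determinant by $1-2A_{ww}(A^{-1})_{ww}>1$, and it gives a submatrix of $H_{2^{m+2}}$.

\textit{Case $s=1$.} Now $k=2^a(2^b-1)$ with $a+b=m+1$ and $b\ge2$.

Suppose $b\ge3$, and put $K=2^b$. Let $A$ be $H_K$ with row $0$ and column $0$ removed, and let $J$ be the all-ones matrix. Then $A^2=K\V I-J$ and $AJ=-J$, so
\[
|\det A|=K^{K/2-1}=2^{e(K-1)},\qquad A^{-1}=(A-J)/K .
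\]
On the indices $\{1,2,4\}$, the matrix $A$ restricts to $J-2\V I_3$ and $A^{-1}$ restricts to $-\frac2K\V I_3$. Negate the three entries at $(1,2)$, $(2,4)$, and $(4,1)$. This subtracts $2\Pi$ from that block of $A$, where $\Pi$ is a cyclic permutation matrix. So the determinant is multiplied by
\[
\det\bigl(\V I_3+\tfrac4K\Pi\bigr)=1+(4/K)^3>1 .
\]
The new matrix lies in $H_{2^{b+3}}$. Doubling $a$ times gives the required submatrix of $H_{2^{m+4}}$.

Finally, suppose $b=2$. Then $a\ge1$, since $k\neq3$. With $J$ now of order $3$,
\[
\det\begin{bmatrix}J-2\V I_3&J\\-J&J-2\V I_3\end{bmatrix}=\det\bigl((J-2\V I_3)^2+J^2\bigr)=160>128=2^{e(6)}.
\]
The rows $1,2,4,\dots,2^{l-1}$ of $H_{2^l}$ display every sign vector of length $l$ as a column. So every nonsingular $l\times l$ sign matrix occurs in $H_{2^l}$, and the matrix above occurs in $H_{64}$. Doubling $a-1$ times gives the required submatrix of $H_{2^{a+5}}=H_{2^{m+4}}$.
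\end{proof}

\begin{remark}\label{rmk: range}
The case $s\ge2$ needs only $k\le N/2$. In view of \eqref{eq: sym}, the only orders not covered by Theorem~\ref{thm: main}(a) or by this proof are differences of two powers of $2$ lying strictly between $N/8$ and $N/2$, and their complements. For $k=5$ the construction gains a factor $3/2$, and each doubling squares the gain. So $V_k/D_k\ge(3/2)^{k/5}$ for $H_N$ when $k=5\cdot2^a\le N/2$, and an exponential factor in Theorem~\ref{thm: main}(c) cannot be avoided.
\end{remark}

For fixed $k$, the behavior of $H_N$ is also the typical one. Let $\Delta_k$ be the largest determinant of a $k\times k$ sign matrix.

\begin{corollary}\label{cor: fixed k}
Fix $k$, and let $B$ be the ordered form of a Haar-butterfly matrix of order $N>k$. Then $V_k(B)/\|B\|_{\max}^k\to\Delta_k$ in probability as $N\to\infty$. The probability that $V_k(B)=D_k(B)$ equals $1$ if $k$ is $3$ or a power of $2$, and it tends to $0$ otherwise.
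\end{corollary}

\begin{proof}
Let $M=B/\|B\|_{\max}$. Its entries lie in $[-1,1]$, so $V_k(M)\le\Delta_k$ by multilinearity. The $k$ largest reduced angles tend to $\pi/4$ in probability. Hence the leading block of $M$ of order $2^k$ tends to $H_{2^k}$ up to row signs, and that matrix contains a minor of magnitude $\Delta_k$. So $V_k(M)\to\Delta_k$ and $D_k(M)\to2^{e(k)}$. Theorem~\ref{thm: converse} gives $\Delta_k>2^{e(k)}$ unless $k$ is $3$ or a power of $2$, and Theorem~\ref{thm: main}(a) covers those orders.
\end{proof}

\section{Conclusions and future directions}

We determined the largest minors of order $3$ and of order $2^m$ in every simple scalar butterfly matrix, and showed that GECP on the ordered form finds them. Among the orders $k\le N/8$, these are exactly the ones at which it succeeds for all angles.

Three questions remain. The first is whether there is an angle $\theta_*>0$, independent of $N$, such that $V_k=D_k$ for all $k$ whenever $\theta_1\le\theta_*$. This would be a determinantal form of the exact edge-isoperimetric theorem of \cite{Ha64,Ha76}. Any such angle satisfies $\tan^2\theta_*\le2/3$. Indeed, for equal angles and $\tau=\tan^2\theta$, the principal submatrix of $B/\|B\|_{\max}$ on $\{1,2,4,8,16\}$ has volume $(1+\tau)^4|1-4\tau|$, while the leading one has volume $(1+\tau)^5$. The second is to decide the $O(\log N)$ orders left in Remark~\ref{rmk: range}. The third is whether $\nu_q$ is multiplicative for orthogonal Kronecker factors of larger order, which would extend the method to butterfly matrices of higher radix.

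\appendix

\section{A one-variable inequality}\label{sec: appendix}

We keep the notation $h_\tau$, $\Phi_\tau$, and $W_\tau$ from the proof of Lemma~\ref{lemma: biconvex}.

\begin{lemma}\label{lemma: scalar}
Let $1<p<2$ and $\tau=2^{2-p}-1$. If $0\le x\le y\le1$ and $y>0$, then $W_\tau(x,y)\le h_1(x)h_1(y)$.
\end{lemma}

\begin{proof}
Write $h=h_\tau$ and $r=1/(p-1)>1$, so that $r+1$ is the exponent conjugate to $p$. With $w=y^p$, define
\[
\kappa(y)=\bigl(h_1(y)^{r+1}-h(y)^{r+1}\bigr)^{1/(r+1)}=\bigl((1+w)^r-(1+\tau w)^r\bigr)^{1/(r+1)} .
\]
H\"older's inequality gives $h(y)+x\kappa(y)\le h_1(x)h_1(y)$. By \eqref{eq: W}, it therefore suffices to prove
\begin{equation}\label{eq: Phi}
\Phi_\tau(y)\le\frac{h(y)+y\kappa(y)}{y^2},\qquad 0<y\le1 .
\end{equation}

Let $\rho=(1+w)/(1+\tau w)>1$, which increases with $y$. At $y=1$, the choice of $\tau$ gives
\begin{equation}\label{eq: endpoint}
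\rho=2^{1/r},\qquad \rho^r-1=1,\qquad \rho^{r-1}-1=\tau .
\end{equation}
In particular $\kappa(1)=h(1)$, so \eqref{eq: Phi} is an equality at $y=1$. The derivative of its right side minus its left side is $(h'+y\kappa'-\kappa)/y^2$. So it suffices to show
\begin{equation}\label{eq: diff}
\kappa(y)-y\kappa'(y)\ge h'(y),\qquad 0<y\le1 .
\end{equation}

Differentiation gives
\[
\kappa-y\kappa'=\frac{(1+w)^{r-1}-(1+\tau w)^{r-1}}{\bigl((1+w)^r-(1+\tau w)^r\bigr)^{r/(r+1)}},\qquad
h'=\tau\Bigl(\frac w{1+\tau w}\Bigr)^{1/(r+1)},
\]
and both are positive. Since $1/w=(1-\tau\rho)/(\rho-1)$, we obtain
\begin{equation}\label{eq: ratio}
\Bigl(\frac{\kappa-y\kappa'}{h'}\Bigr)^{r+1}
=\frac{(\rho^{r-1}-1)^{r+1}}{\tau^{r+1}(\rho^r-1)^r\,w}
=\frac{1-\tau\rho}{\tau^{r+1}}\,Q(\rho),\qquad
Q(\rho)=\frac{(\rho^{r-1}-1)^{r+1}}{(\rho^r-1)^r(\rho-1)} .
\end{equation}
By \eqref{eq: endpoint}, this equals $1$ at $y=1$. The factor $1-\tau\rho$ is positive and decreasing in $\rho$. So \eqref{eq: diff} follows once we know that $Q$ is nonincreasing.

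Let $\chi(z)=z/(1-e^{-z})=\frac z2+\frac z2\coth\frac z2$. The even function $\xi\coth\xi$ has second derivative $2(\xi\coth\xi-1)/\sinh^2\xi\ge0$, so $\chi$ is convex and increasing on $(0,\infty)$. For $s>0$,
\[
s\,\frac d{ds}\log Q(e^s)=(r+1)\chi\bigl((r-1)s\bigr)-r\chi(rs)-\chi(s).
\]
This is nonpositive, because convexity and then monotonicity give
\[
\frac{r\chi(rs)+\chi(s)}{r+1}\ge\chi\Bigl(\frac{r^2+1}{r+1}\,s\Bigr)\ge\chi\bigl((r-1)s\bigr).\qedhere
\]
\end{proof}

\end{document}
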